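# Finding the n Best Hypotheses by Sequential Sampling in Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential sampling algorithm of Scheffer and Wrobel (2001) finds the $n$ best of $N$ hypotheses, up to error $\varepsilon$ and with confidence $1-\delta$, but keeps statistics for all $N$ of them. We obtain the same guarantee with $S$ bits of memory, for every bounded utility that has streaming estimators. The memory need only hold a constant number of estimators and counters. It may be far too small for the $n$ answers, which are written out as they are found.

Let $n\le N/2$ and $\delta\le1/8$. For bounded instance averages and the usual subgroup utilities, the expected number of examples is

$$O\!\left(\frac1{\varepsilon^2}\Big(\log\frac N\delta+\frac{N\log(n/\delta)\log(2/\varepsilon)}{S}\Big)\right)$$

whenever $S\ge C(\log(N/\varepsilon)+\log\log(1/\delta))$. For small $\varepsilon$, we prove that this is optimal up to a constant factor, in the worst case over hypothesis spaces of size $N$. For instance averages, we also determine the leading constant in an asymptotic range where the answer fits in memory.

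## 1. Introduction

A discovery algorithm that samples from a large database spends two resources: examples, and memory in which to summarize them. Scheffer and Wrobel (2001) showed how to control the first for any utility function with a vanishing confidence interval. Their algorithm starts with counters for the entire hypothesis space. They identify this explicit representation as the obstacle to larger applications and leave its removal to future work.

Removing it raises two difficulties. First, a hypothesis that is not being tracked learns nothing from the current example, so less memory should mean more examples. Second, the memory may be smaller than the answer. The algorithm must then write exactly $n$ distinct hypotheses without remembering which ones it has written. It cannot recompute its earlier decisions, because fresh examples classify borderline hypotheses differently.

We extend their main theorem to every memory budget above a logarithmic threshold. For the utility functions that they instantiate, we determine the worst-case cost up to a constant factor, simultaneously in $N,n,\varepsilon,\delta$ and $S$, within the ranges stated above. The same formula holds whether or not the answer fits in memory.

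Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and its guarantees. Section 5 treats specific utilities and proves the lower bound. Section 6 determines the leading constant, and Section 7 concludes.

## 2. Problem Setting and Prior Work

Examples are drawn independently from an unknown distribution $D$, which gives each hypothesis $h\in H$ a utility $f(h)$. A set $G$ of $n$ hypotheses is *correct* if

$$f(h')\le f(h)+\varepsilon\qquad\text{for all }h\in G,\ h'\notin G.$$

Given a confidence bound $E(m,\delta)$ for $f$, Scheffer and Wrobel return a correct set with confidence $1-\delta$. They use at most $M$ examples, where $E(M,\delta/2N)\le\varepsilon/2$. For instance averages, this means $M=O(\varepsilon^{-2}\log(N/\delta))$ examples and about $N\log M$ bits. Later work replaces $\log N$ by finer complexity measures (Riondato & Vandin, 2020; Pellegrina et al., 2020), without imposing a memory budget.

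The closest results on memory concern a single best hypothesis and constant confidence. Shamir (2014) proved that finding one biased coordinate among $N$ takes $\Omega(N/(S\varepsilon^2))$ examples, and matched this up to logarithmic factors. Srinivas et al. (2022) obtained the corresponding tradeoff for prediction with experts, again up to logarithmic factors. Our lower bound is larger by the factor $\log(1/\varepsilon)\log(n/\delta)$, and our algorithm matches it. The proof builds on the information measure of Braverman, Garg and Woodruff (2020). They showed that computing the majority of a stream of coin flips needs logarithmic memory; see also Braverman et al. (2024).

For bandits, $\Theta(N\varepsilon^{-2}\log(n/\delta))$ evaluations of individual arms are needed to find $n$ approximately best arms (Kalyanakrishnan et al., 2012). Streaming algorithms reach this order in one pass over the arms (Assadi & Wang, 2020, with a known gap; Jin et al., 2021). They treat instance averages and retain the names of at least $n$ candidates. Our algorithm revisits hypotheses but needs no such list.

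## 3. Generalized Problem Setting

Throughout, $H=\{1,\dots,N\}$, $1\le n\le N/2$, $\delta\le1/8$ and $\varepsilon\le1/2$. Utilities are bounded and scaled to $[0,1]$, and $f_{(k)}$ is the $k$-th largest. We write $\log$ for $\log_2$ and put

$$L=\ln(n/\delta),\qquad L_*=\ln(N/\delta).$$

**Definition 1 ($S$-bit algorithm).** An $S$-bit algorithm is in one of at most $2^S$ states between examples. On reading an example, it changes state and may write hypotheses, at most $n$ in all, to an output that it cannot read. These actions may depend on the state, the example, the time, and a random string independent of the data. It *solves* the problem if, under every $D$, it halts almost surely and writes a correct set with probability at least $1-\delta$.

The free clock and rereadable randomness only strengthen the lower bound. Our algorithms need neither.

**Definition 2 (Streaming estimators).** A utility has streaming estimators with parameters $m(\cdot)\ge1$ and $b\ge1$ if the following holds for each $\gamma\in[\varepsilon/16,1/4]$. Some procedure, given $h$ and a clock, reads $m(\gamma)$ examples and keeps $b$ bits. Under every $D$, it returns $f(h)$ to within $\gamma$ with probability at least $0.95$. We put

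$$\bar m=\sum_{i\ge0:\ 2^i\varepsilon\le4}(i+1)\,m(2^i\varepsilon/16).$$

A vanishing confidence bound supplies such estimators. Take the least $m$ with $E(m,1/20)\le\gamma$, and let $b$ be the memory needed to compute one empirical utility. If $m(\gamma)=O(\gamma^{-\alpha})$ for some $\alpha>0$, then $\bar m=O(\varepsilon^{-\alpha})$.

## 4. Algorithm

Comparing an estimate of $f(h)$ with a threshold amounts to flipping a coin, whose probability of heads we call $\pi(h)$. In one *round*, we flip the coins of any $k$ hypotheses by running $k$ estimators on the same fresh examples. This takes $kb$ bits and a clock. Flips within a round may be arbitrarily dependent.

The algorithm uses one subroutine, constructed in Section 4.2.

**Lemma 1 (Scan).** Let $I$ be an interval of $N'$ hypotheses. Let $0\le x<y\le1$, $\eta=y-x$, $\delta'\le1/8$, and let $P$ be a positive integer. Put $n'=\min(n,N')$, $L'=\ln(n'/\delta')$ and $L'_*=\ln(N'/\delta')$.

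There is a procedure $\mathrm{Scan}(I,x,y)$ that reports at most $n+1$ hypotheses, in increasing order. With probability at least $1-\delta'$, these are the first $n+1$ members (all members, if there are fewer) of a set $A$ with

$$\{h\in I:\pi(h)\ge y\}\subseteq A\subseteq\{h\in I:\pi(h)\ge x\}.$$

It uses $O(P(b+\log(2/\eta))+\log(N\bar mL'_*))$ bits, and $O(\eta^{-2}(L'_*+N'L'/P))$ rounds in expectation. With $O(P\log L')$ further bits, the bound on rounds can be made to hold surely.

### 4.1 Selection Without a List of Candidates

The algorithm (Table 1) first locates $f_{(n)}$. It then repeatedly makes final decisions on half of the remaining hypotheses, keeping only an interval $I$ and a quota $r$.

Either the first half can be accepted generously, or the second half strictly, in such a way that the other half can absorb any variation in the number accepted. A single comparison identifies a safe choice. As in median elimination (Even-Dar et al., 2006), halving pays for a summable sequence of margins.

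**Table 1. Sampling algorithm for the $n$ best hypotheses in $S$ bits**

> Let $\gamma=\varepsilon/16$. Every scan uses the largest $P$ for which it fits in $S/4$ bits.
>
> 1. Let $[\theta_-,\theta_+]=[0,1]$. **While** $W=\theta_+-\theta_-\ge4\gamma$:
>    - (a) Take the largest $i$ with $2^i\gamma\le W/4$. A coin shows heads if an estimate of accuracy $2^i\gamma$ is at least $(\theta_-+\theta_+)/2$.
>    - (b) Run $\mathrm{Scan}(H,1/3,2/3)$ with $\delta'=\delta/(20(i+1)^2)$. **If** it makes at least $n$ reports, raise $\theta_-$ by $W/4$. **Else** lower $\theta_+$ by $W/4$.
> 2. Let $\theta=(\theta_-+\theta_+)/2$. From now on, a coin shows heads if an estimate of accuracy $\gamma$ is at least a fresh uniform number from $[\theta-7\gamma,\theta+7\gamma]$. Let $I=H$, $r=n$, $x=1/4$, $y=3/4$.
> 3. **For** $k=1,2,\dots$, with $\eta=1/(40k^2)$ and $\delta'=\delta/(20k^2)$:
>    - (a) **If** $I$ has at most $2^{S/2}$ subsets of size at most $n$: store the reports of $\mathrm{Scan}(I,y,y+\eta)$. Add reports of $\mathrm{Scan}(I,x-\eta,x)$ until $r$ distinct hypotheses are stored. Write these and **halt**.
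>    - (b) Split $I$ into halves $I_1,I_2$. Let $u$ count the reports of $\mathrm{Scan}(I_1,x-2\eta,x-\eta)$. Let $v$ count those of $\mathrm{Scan}(I_2,y+\eta,y+2\eta)$.
>    - (c) **If** $u+v\le r$, write the reports of $\mathrm{Scan}(I_1,x-\eta,x)$ and let $I=I_2$. **Else** write the reports of $\mathrm{Scan}(I_2,y,y+\eta)$ and let $I=I_1$.
>    - (d) Subtract the number just written from $r$. Lower $x$ and raise $y$ by $2\eta$.

To return exactly $n$ hypotheses even if a scan fails, we stop when the quota is exhausted, and write a hypothesis instead of skipping it when none can be spared. This does not change the output when all scans succeed.

**Theorem 1.** There is an absolute constant $C$ with the following property. If $f$ has streaming estimators and

$$S\ge C\big(b+\log(N\bar m/\varepsilon)+\log L\big),$$

then the algorithm uses at most $S$ bits and writes exactly $n$ hypotheses. They form a correct set with probability at least $1-\delta$.

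*Proof.* The loop in Step 3 ends once $|I|\le S/2$, so $k=O(\log N)$. The assumption on $S$ therefore allows $P\ge1$ in every scan. Apart from the scans and the set stored in Step 3(a), only $O(\log(N/\varepsilon))$ bits are needed.

Each $i$ occurs at most three times, since $(3/4)^3<1/2$. Each $k$ uses at most three scans. The failure probabilities thus sum to less than $\delta/4$ in Step 1 and less than $\delta/4$ in Step 3. Assume that no scan fails.

*Step 1 keeps $f_{(n)}$ in $[\theta_-,\theta_+]$.* A hypothesis with $f(h)<\theta_-+W/4$ has $\pi(h)\le0.05$ and is not reported. One with $f(h)\ge\theta_+-W/4$ has $\pi(h)\ge0.95$ and belongs to the scan's set $A$. This justifies both updates, so $|f_{(n)}-\theta|\le2\gamma$.

*The coins of Step 2.* If $f(h)\ge\theta-2\gamma$, then $\pi(h)\ge0.95\cdot4/14>1/4$. Symmetrically, $f(h)\le\theta+2\gamma$ implies $\pi(h)<3/4$. Write $c_I(t)=|\{h\in I:\pi(h)\ge t\}|$. Initially, then,

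$$c_I(y)\le r\le c_I(x).\tag{1}$$

*Step 3 preserves (1).* Let $e$ be the number written in Step 3(c). No scan of $I_2$ is truncated, since $c_I(y)\le r\le n$.

Suppose $u+v\le r$. Then the scan that produced $u$ was not truncated either, and

$$c_{I_1}(x)\le e\le c_{I_1}(x-\eta)\le u.$$

Consequently

$$c_{I_2}(y+2\eta)\le v\le r-e\le r-c_{I_1}(x)\le c_{I_2}(x).$$

Suppose instead that $u+v>r$. Then $v\le c_{I_2}(y+\eta)\le e\le c_{I_2}(y)$, and so

$$c_{I_1}(y)\le r-e\le r-v<u\le c_{I_1}(x-2\eta).$$

In both cases, (1) holds after Step 3(d). By (1), the first scan in Step 3(a) makes at most $r$ reports and the second can supply at least $r$. Thus exactly $n$ distinct hypotheses are written.

*Quality.* The margins $2\eta$ sum to less than $0.1$, so all thresholds in Step 3 lie in $[0.15,0.85]$. A written hypothesis has $\pi(h)\ge0.15$, and hence $f(h)>\theta-8\gamma$. An omitted one has $\pi(h)<0.85$, and hence $f(h)<\theta+8\gamma$. Since $16\gamma=\varepsilon$, the output is correct. ∎

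**Theorem 2 (Termination).** Under the assumptions of Theorem 1, the expected number of examples is

$$O\big(\bar m\,(L_*+NLb/S)\big).$$

A variant satisfies Theorem 1 and obeys this bound surely, with $b+\log L$ in place of $b$.

*Proof.* Every scan has $P=\Omega(S/(b+\log(2/\eta)))$. By Lemma 1, a scan with index $i$ in Step 1 takes $O((i+1)(L_*+NLb/S))$ expected rounds of $m(2^i\gamma)$ examples each. These costs sum to the stated bound.

Iteration $k$ of Step 3 has $|I|=O(N/2^k)$. It takes $O(k^6(L_*+2^{-k}NLb/S))$ expected rounds of $m(\gamma)$ examples. If there are at most $K$ iterations, the total is $O(K^7L_*+NLb/S)$ rounds.

If $n\log(eN/n)\le S/2$, then $K=1$. Otherwise put $z=2+N/S$. We have $K=O(\log z)$ and $N/S>(N/n)/(2\log(eN/n))$. Hence $L_*/L\le1+\ln(N/n)=O(\log z)$, and

$$K^7L_*=O(L\log^8z)=O(L+NL/S).$$

For the variant, use the last sentence of Lemma 1. ∎

### 4.2 Scanning

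Majority votes with error $e^{-\ell}$ use counters of about $\log\ell$ bits per hypothesis. The next lemma avoids this cost, which would otherwise leave a gap to the lower bound.

**Lemma 2.** Let $0\le x<y\le1$, $\eta=y-x$ and $\ell\ge2$. Call the label *high* wrong if $\pi(h)<x$, and the label *low* wrong if $\pi(h)\ge y$. Any $k$ hypotheses can be labelled so that each label is wrong with probability at most $e^{-\ell}$. This takes $O(\ell/\eta^2)$ rounds in expectation and $O(k(b+\log(2/\eta))+\log\ell)$ bits besides names and the clock. With $O(k\log\ell)$ further bits, the bound on rounds holds surely.

*Proof.* Let $t=(x+y)/2$. A *reading* averages $O(\eta^{-2})$ flips. It is *accurate*, meaning within $\eta/8$ of $\pi(h)$, with probability at least $0.95$.

A *vote of strength $s$* labels $h$ high if most of $\lceil3s\rceil$ readings are at least $t$. By Hoeffding's inequality, except with probability $e^{-s}$ its label is *sound*: high implies $\pi(h)\ge t-\eta/8$, and low implies $\pi(h)\le t+\eta/8$. Simultaneous votes of strength $\ell$ prove the last claim.

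For the main claim, put $z=\lceil\log\ell\rceil$ and hold votes on only $\lceil k/z\rceil$ hypotheses at a time. First label all hypotheses by votes of strength $\ell/z$. This takes $O(\ell/\eta^2)$ rounds.

Next, divide the hypotheses into $\lceil k/z\rceil$ teams of size at most $z$. Take $R=\lceil200(\ell+1)\rceil$ further readings of all hypotheses simultaneously. A reading *objects* to a high label if it is below $t-\eta/4$, and to a low label if it is above $t+\eta/4$. An accurate reading never objects to a sound label and always objects to a wrong one.

Each hypothesis has a debt $d_h$, initially zero. After each reading, a team proposes to raise $d_h$ by one for each member with an objection, and to replace it by $\max(d_h-1,0)$ for the others. It carries out this update only if the new value of $\sum_h2^{d_h}$ is at most $10z$. A team is *certified* if it carries out at least $0.3R$ updates. Members of uncertified teams are relabelled by votes of strength $\ell+1$. With debts stored in unary, each team needs $O(z)$ bits beyond its readings, which gives the memory bound.

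In a certified team, every member has at least $0.15R-\frac12\log(10z)\ge0.1R$ readings without objection. For a wrong label, this has probability at most $e^{-R/200}\le e^{-\ell-1}$. Relabelling adds at most $e^{-\ell-1}$ to the error.

If all labels in a team are sound, the proposed value of $2^{d_h}$ has conditional mean at most $0.6\cdot2^{d_h}+0.5$. The proposed sum thus has conditional mean at most $6.5z$. By Markov's inequality, each update is carried out with conditional probability at least $0.35$. A team is therefore uncertified with probability at most $ze^{-\ell/z}+e^{-\ell}$. The expected number of relabelling turns is at most $1+z(ze^{-\ell/z}+e^{-\ell})=O(1)$. ∎

*Proof of Lemma 1.* We use levels of increasing confidence, as do Agarwal et al. (2017) and Assadi and Wang (2020). Let $\ell_j=2^{j+1}L'$, and let $J\ge1$ be least with $\ell_J\ge4L'_*$. Then

$$2^J\le4L'_*/L'\le4(1+\ln(N'/n')).\tag{2}$$

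Choose thresholds $y=t_0>\dots>t_J=x$ with

$$t_{j-1}-t_j\ge\frac{\eta}{4\min(j,J+1-j)^2}.$$

Level $j$ has a queue of capacity $P_j=\lceil P/2^j\rceil$. To *flush* it, apply Lemma 2 with parameters $t_j,t_{j-1},\ell_j$. Discard the low hypotheses. Pass the high ones, one at a time and in order, to level $j+1$, or report them if $j=J$.

Feed $I$ to level 1 in order, and flush a queue whenever it is full. Also flush level $j$ after every $8^jP$ members of $I$ and at the end, taking these scheduled flushes in increasing order of $j$. Stop at the $(n+1)$-st report.

*Correctness.* The queues preserve order. The probability of reporting some $h$ with $\pi(h)<x$ is at most $N'e^{-\ell_J}\le\delta'^4$. The probability of discarding one of the first $n+1$ hypotheses with $\pi(h)\ge y$ is at most $2n'\sum_je^{-\ell_j}\le4\delta'^4$. Outside these events, whose total probability is below $\delta'/2$, the reports have the required form.

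*Memory.* Queue $j$ lies in a known window of $8^jP$ consecutive indices, so it can be stored in $O(jP_j)$ bits. All queues together take $O(P+J^2)=O(P+\log N)$ bits. Only one application of Lemma 2 is active at a time, and it fits in the stated memory.

*Rounds.* Every hypothesis is discarded at level $j+1$ with probability at most

$$e^{-\ell_j}\le8^{-j}\delta'^{\,j+2}.\tag{3}$$

Indeed, this requires a wrong label at level $j$ if $\pi(h)<t_j$, and a wrong label at level $j+1$ otherwise.

A hypothesis that enters level $j$ is eventually discarded, reported, or left in a queue. So the expected number that enter is at most $O(8^{-j}N')+2n'+(J+1-j)P_j$. The expected number of flushes of level $j$ is therefore

$$O\big(4^{-j}N'/P+2^jn'/P+J+1-j\big).$$

Given the past, each costs $O(\eta^{-2}2^jL'\min(j,J+1-j)^4)$ expected rounds. Summing over $j$ gives

$$O\big(\eta^{-2}L'(N'/P+4^Jn'/P+2^J)\big).$$

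By (2), $4^Jn'=O(N')$ and $2^JL'=O(L'_*)$, as required.

For the sure bound, use the last claim of Lemma 2. By (3) and Markov's inequality, except with probability $\delta'/2$, at most $8^{-j}N'$ hypotheses are discarded at level $j+1$, for every $j$. On this event the calculation above holds without expectations, so we may cut the scan off at that bound. ∎

## 5. Instantiations

Define

$$\Psi(\varepsilon,\delta)=\frac1{\varepsilon^2}\left(\ln\frac N\delta+\frac{N\ln(n/\delta)\log(2/\varepsilon)}S\right).$$

In Table 2, $g$ is the probability of a subgroup, $p$ is the class frequency inside it, and $p_0$ is the overall class frequency. The exponent $a\ge1/2$ and the number $c\ge2$ of classes are fixed, and constants may depend on them. Scheffer and Wrobel treat $a\in\{1/2,1,2\}$.

**Table 2. Utility functions and their estimation errors, before rescaling**

| $f(h)$ | Root mean square error on $m$ examples, at most |
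|---|---|
| average of an instance utility in $[0,1]$ | $1/(2\sqrt m)$ |
| $g^a(p-p_0)$, $\ g^a\lvert p-p_0\rvert$, $\ g^a\frac1c\sum_i\lvert p_i-p_{0i}\rvert$ | $(2a+1)/\sqrt m$ |
| $\frac g{1-g}(p-p_0)^2$, taken as $0$ for $g\in\{0,1\}$ | $8/\sqrt m$ |

### 5.1 Instance-Averaging Functions

Round each instance utility randomly to $0$ or $1$, preserving its mean, and count the ones. This gives the first row with one counter.

### 5.2 Utility Functions for Subgroup Discovery

Use the empirical frequencies, with $\hat p=0$ if no example is covered. The error for $g^a(p-p_0)$ is at most

$$\sqrt{\hat g}\,|\hat p-p|+|\hat p_0-p_0|+2a\,|\sqrt{\hat g}-\sqrt g|.$$

The first two terms each have mean square at most $1/(4m)$; for the first, condition on the number of covered examples. For $g>0$ we also have $\mathbb E(\sqrt{\hat g}-\sqrt g)^2\le\mathbb E(\hat g-g)^2/g\le1/m$. The second row follows by the triangle inequality.

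For the third row, let $p'$ be the class frequency outside the subgroup. Since $g(p-p_0)=-(1-g)(p'-p_0)$,

$$\frac g{1-g}(p-p_0)^2=\big(\sqrt g\,(p-p_0)\big)^2+\big(\sqrt{1-g}\,(p'-p_0)\big)^2.$$

Both bracketed quantities and their estimates lie in $[-1,1]$, so the bound follows from the case $a=1/2$. Concentration of this Gini criterion is known (Rutkowski et al., 2013). The impossibility claimed for it in Theorem 3 of Scheffer and Wrobel does not hold when $p_0$ is the overall class frequency. Their argument lets $g$ tend to $1$ without accounting for $|p-p_0|\le1-g$.

**Corollary 1.** For each utility in Table 2 and $S\ge C(\log(N/\varepsilon)+\log L)$, an $S$-bit algorithm solves the problem with $O(\Psi(\varepsilon,\delta))$ expected examples. If the gap $\Delta=f_{(n)}-f_{(n+1)}$ is positive, the same algorithm, without knowing $\Delta$, also uses only $O(\Psi(\Delta,\delta/\log(2/\Delta)))$ expected examples.

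*Proof.* Chebyshev's inequality gives $m(\gamma)=O(\gamma^{-2})$, and the counters take $b=O(\log(1/\varepsilon))$ bits. Theorems 1 and 2 give the first bound.

To obtain both bounds, let $K=\lceil\log(1/\varepsilon)\rceil$ and $\delta_k=\delta/(4\min(k,K+1-k)^2)$. In stage $k=1,\dots,K$, run Step 1 with parameters $(2^{-k},\delta_k)$ for ranks $n$ and $n+1$; that step does not use $n\le N/2$. Except with probability $\delta_k/2$, it locates both values to within $2^{-k}/8$. If the results differ by more than $2^{1-k}$, or if $k=K$, finish by running Table 1 with parameters $(2^{-k},\delta/2)$.

When the locations are accurate, finishing early implies $\Delta>2^{-k}$, so a successful final run returns the true $n$ best. The total error is at most $\delta$. Stage $k$ costs $O(\Psi(2^{-k},\delta_k))$, and these costs sum to $O(\Psi(\varepsilon,\delta))$. Once $3\cdot2^{-k}\le\Delta$, each stage is the last with conditional probability at least $63/64$. Using $\delta_k\ge\delta/(4k^2)$ and summing gives the second bound. ∎

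### 5.3 Negative Results

**Theorem 3.** Let $H$ consist of one test for each of $N$ binary attributes. Let $f$ be classification accuracy or any subgroup utility in Table 2. There are constants $c_0,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $S\ge1$, every $S$-bit algorithm that solves the problem needs at least $c_0\Psi(\varepsilon,\delta)$ expected examples under some $D$. For accuracy, if $\varepsilon$, $\delta$ and $n/N$ tend to zero, it needs at least

$$(1-o(1))\,\frac{NL\log(1/\varepsilon)}{2\varepsilon^2(S+1)}.$$

We first bound what can be learned from a block of $B$ examples. Let $X_1,X_2,\dots$ be uniform on $\{-1,1\}^d$ and let $U_1,U_2,\dots$ be side inputs, all mutually independent. Let $M_0$ be constant. For $t\le B$, let $M_t=F_t(M_{t-1},X_t,U_t)$ take finitely many values and have entropy $\operatorname{Ent}(M_t)\le\sigma$ nats. Put

$$Z_t=X_1+\dots+X_t,\qquad Y_t=\mathbb E[Z_t\mid M_t],\qquad v_t=\mathbb E\|Y_t\|^2.$$

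**Lemma 3.** For every integer $R\ge8$, we have $v_B\le2\sigma(B+R)/(\ln R-2)$.

*Proof.* The conditional means $Y_t$ and the information sum in (4) follow Braverman, Garg and Woodruff (2020). Set $M_t=M_B$ for $t>B$, so that $v_t=v_B$ there. Define

$$a_{s,t}=\mathbb E\big\|\mathbb E[X_{s+1}\mid M_s,M_t]\big\|^2,\qquad d_{s,t}=\mathbb E\|Y_t-Y_s\|^2.$$

A distribution on the cube with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the uniform one, by subadditivity of entropy and Pinsker's inequality. Together with the Markov property, this gives, for $s<t$,

$$a_{s,t}/2\le I(X_{s+1};M_t\mid M_s)\le\operatorname{Ent}(M_t\mid M_s)-\operatorname{Ent}(M_t\mid M_{s+1}).$$

Hence

$$\sum_{s<t}a_{s,t}\le2\sigma.\tag{4}$$

For $s\le t$, the Markov property gives $\mathbb E\langle Z_s,Y_t\rangle=\mathbb E\langle Y_s,Y_t\rangle$. Also $\mathbb E\langle X_{s+1},Y_s\rangle=0$. Therefore, for $s<t$,

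$$2\,\mathbb E\langle X_{s+1},Y_t-Y_s\rangle=v_{s+1}-v_s+d_{s,t}-d_{s+1,t}.$$

Every function $V$ of $(M_s,M_t)$ satisfies $a_{s,t}\ge2\mathbb E\langle X_{s+1},V\rangle-\mathbb E\|V\|^2$. Taking $V=\lambda(Y_t-Y_s)$ yields

$$a_{s,t}\ge\lambda(v_{s+1}-v_s)+\lambda(1-\lambda)d_{s,t}-\lambda d_{s+1,t}.$$

Define $\lambda_1=1/2$ and $\lambda_{r+1}=\lambda_r(1-\lambda_r)$. Use $\lambda=\lambda_{t-s}$ and sum over $s<t$. The $d$-terms telescope to $\lambda_{t+1}d_{0,t}\ge0$, so (4) gives

$$\sum_{r=1}^t\lambda_r(v_{t-r+1}-v_{t-r})\le2\sigma.$$

Sum this over $t\le B+R$. The left side becomes $\sum_{r\le B+R}\lambda_rv_{B+R+1-r}\ge v_B\sum_{r\le R}\lambda_r$.

Finally, $\lambda_r\le1/(r+1)$ by induction, and $\sum_r\lambda_r^2\le1/2$ by telescoping. Since $\lambda+\lambda^2\ge-\ln(1-\lambda)$ on $[0,1/2]$,

$$\sum_{r\le R}\lambda_r\ge\ln(\lambda_1/\lambda_{R+1})-\tfrac12\ge\ln R-2.\qquad∎$$

**Lemma 4.** Let $Q$ be the law of $M_B$. Let $Q_i$ be its law when coordinate $i$ of every $X_t$ has mean $\beta>0$ instead. If $\kappa=\beta\sqrt B\le1/2$, then

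$$\sum_i\mathrm{KL}(Q\|Q_i)\le\beta^2v_B/2+16\kappa^3\sigma.$$

*Proof.* All expectations refer to the uniform case. Fix $i$ and let $\xi_t=\mathbb E[X_{t,i}\mid M_{t-1},M_t]$. This is also the conditional mean of $X_{t,i}$ given the whole path of states. The $\xi_t$ are martingale differences bounded by $1$. The likelihood ratio of the path up to time $t$ is $\Lambda_t=\prod_{s\le t}(1+\beta\xi_s)$.

Put $u_i=\beta^2\sum_t\mathbb E\xi_t^2$ and $\chi=\mathbb E(\Lambda_B-1)^2$. By (4), $\sum_iu_i\le2\kappa^2\sigma$. Write

$$\Lambda_B-1=\beta\sum_t\xi_t+\beta\sum_t(\Lambda_{t-1}-1)\xi_t.$$

By orthogonality, the first term has $L^2$ norm $\sqrt{u_i}$ and the second has norm at most $\kappa\sqrt\chi$. Thus $\chi\le4u_i$.

Let $\bar\Lambda=\mathbb E[\Lambda_B\mid M_B]$. Conditioning on $M_B$ turns the first term into $\beta Y_{B,i}$ and increases neither norm. Hence

$$\mathbb E(\bar\Lambda-1)^2\le\beta^2\mathbb EY_{B,i}^2+6\kappa u_i.\tag{5}$$

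Define $\varphi(z)=z-1-\ln z-(z-1)^2/2$ for $0<z<1$, and $\varphi(z)=0$ for $z\ge1$. Its second derivative $(z^{-2}-1)_+$ is nonnegative and nonincreasing. By Jensen's inequality,

$$\mathrm{KL}(Q\|Q_i)=\mathbb E[\bar\Lambda-1-\ln\bar\Lambda]\le\tfrac12\mathbb E(\bar\Lambda-1)^2+\mathbb E\varphi(\Lambda_B).$$

For $\beta\le1/2$ we have $z^2\varphi''((1-\beta)z)\le6\beta+2|z-1|$. Apply Taylor's formula to each martingale step, then Cauchy–Schwarz:

$$\mathbb E\varphi(\Lambda_B)\le\beta^2\sum_t\mathbb E\big[\xi_t^2(3\beta+|\Lambda_{t-1}-1|)\big]\le3\beta u_i+\kappa\sqrt{\chi u_i}\le5\kappa u_i.$$

With (5), this gives $\mathrm{KL}(Q\|Q_i)\le\beta^2\mathbb EY_{B,i}^2/2+8\kappa u_i$. Sum over $i$. ∎

Choose $B=\lfloor\beta^{-2}/\ln^4(1/\beta)\rfloor$ and $R=\lceil B/\ln(1/\beta)\rceil$. As $\beta\to0$, the two lemmas give, uniformly in $d$ and $\sigma$,

$$\sum_i\mathrm{KL}(Q\|Q_i)\le(1+o(1))\frac{\beta^2B\sigma}{2\ln(1/\beta)}.\tag{6}$$

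*Proof of Theorem 3.* As in Kalyanakrishnan et al. (2012), we compare instances with $n-1$ and with $n$ good hypotheses. As in Shamir (2014), we sum divergences from a common reference distribution.

*The instances.* For $A\subseteq H$, let $X$ consist of $N$ independent signs, with means $\mu_i=\beta$ on $A$ and $\mu_i=0$ elsewhere. Let the class $y$ be an independent uniform sign.

For accuracy, attribute $i$ equals $yX_i$, and hypothesis $i$ predicts this value. Its utility is $(1+\mu_i)/2$. Take $\beta=2\varepsilon(1+\varepsilon)$.

For subgroups, an additional fair coin decides whether the attributes are the $yX_i$ or all equal $y$. Subgroup $i$ consists of the examples whose attribute $i$ is $1$. Then $g=p_0=1/2$ and $p-p_0=(1+\mu_i)/4$. Each subgroup utility rises by $\Omega(\beta)$ when $\mu_i$ rises from $0$ to $\beta$. Take $\beta$ to be a sufficiently large constant multiple of $\varepsilon$.

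In both cases, call the distribution $D_A$. Members of $A$ beat all other hypotheses by more than $\varepsilon$. Let $\bar T$ be the algorithm's largest expected sample size over these distributions. We may assume it is finite.

*Information required.* For $|A|=n-1$ and $i\notin A$, let $\mathcal E_{A,i}$ be the event that $A\subseteq G$ and $i\notin G$. Let $\bar p$ and $\bar q$ be its probabilities under $D_A$ and $D_{A\cup\{i\}}$, each averaged over all pairs $(A,i)$.

Under $D_A$, a correct output contains $A$ and one other hypothesis. So

$$\bar p\ge(1-\delta)\frac{N-n}{N-n+1}\ge\frac7{16}.$$

For $|A'|=n$, the $n$ events $\mathcal E_{A'\setminus\{i\},i}$ are disjoint failures under $D_{A'}$. So $\bar q\le\delta/n$. Since $L\ge3\ln2$, the binary divergence satisfies

$$\mathrm{kl}(\bar p,\bar q)\ge\bar pL-\ln2\ge L/10.\tag{7}$$

*The first term of $\Psi$.* One example has divergence at most $\beta^2$ between $D_A$ and $D_{A\cup\{i\}}$, in either direction. By Wald's identity, the whole run has divergence at most $\beta^2\bar T$. Data processing, convexity and (7) give $\beta^2\bar T\ge L/10$.

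For fixed $A$, some event $\{G=A\cup\{i\}\}$ has probability at most $2/N$ under $D_A$. It has probability at least $7/8$ under $D_{A\cup\{i\}}$. Thus also $\beta^2\bar T\ge\frac78\ln(N/2)-\ln2$. Together these give $\bar T=\Omega(L_*/\beta^2)$. In particular, $B=o(\bar T)$.

*Information available.* Fix $A$, condition on the random string, and cut the run under $D_A$ into blocks of $B$ examples. Treat the class, the additional coin and the coordinates in $A$ as side inputs.

Within a block, let $M_t$ consist of the state and the list of hypotheses written in that block so far, with their times. Suppose that, given the earlier blocks' final values, the completed list has expected length $\nu$. Giving each list of length $j$ the weight $\frac12(2NB)^{-j}$ defines a probability distribution. Hence we may take

$$\sigma=(S+1)\ln2+\nu\ln(2NB).$$

Blocks that start after halting carry no information. The expected number of other blocks is at most $\bar T/B+1$, and the expected list lengths sum to at most $n$.

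Apply (6) and the chain rule to the sequence of end-of-block values, which determines $G$. For unbounded runs, pass to the limit over finitely many blocks. Averaging over the random string and over $A$ gives

$$(N-n+1)\,\mathrm{kl}(\bar p,\bar q)\le\frac{(1+o(1))\beta^2}{2\ln(1/\beta)}\Big((S+1)(\bar T+B)\ln2+Bn\ln(2NB)\Big).$$

The output term contributes $O(\beta^2B\,n\ln N)=o(NL)$, because $\beta^2B\to0$ and $n\ln N\le N+nL$. By (7), the left side is at least $NL/20$. It is at least $(1-o(1))NL$ when $\delta$ and $n/N$ tend to zero. Solving for $\bar T$ proves both claims. ∎

Corollary 1 and Theorem 3 show that the worst-case expected sample size is $\Theta(\Psi(\varepsilon,\delta))$. In particular, above the logarithmic threshold, $\Theta(N\log(1/\varepsilon)L/L_*)$ bits are necessary and sufficient for the order $\varepsilon^{-2}L_*$ attainable with unlimited memory.

## 6. The Leading Constant

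When the answer fits in memory, the constant in Theorem 3 can be attained. For $n=1$, the factor $1/2$ agrees with the count of individual evaluations found by Hassidim, Kupfer and Singer (2020).

**Theorem 4.** Let $\varepsilon,\delta\to0$ with

$$n/\delta\le\sqrt N,\quad\ln\ln N=o(\min\{L,\ln(1/\varepsilon)\}),\quad n\log(N/\varepsilon)=o(S),\quad S\le N/\ln N.$$

For averages of instance utilities in $[0,1]$, the optimal expected sample size, in the worst case over distributions and hypothesis spaces of size $N$, is

$$(1+o(1))\,\frac{N\ln(n/\delta)\log_2(1/\varepsilon)}{2\varepsilon^2S}.$$

*Proof.* The lower bound is Theorem 3. For the upper bound, fix a small $\eta>0$, put $\gamma=\eta\varepsilon$, and round instance utilities as in Section 5.1.

A *rating* is an average over $\lceil2\gamma^{-2}\ln N\rceil$ fresh examples. It errs by more than $\gamma$ with probability at most $2N^{-4}$. With a buffer of $\eta S/2$ bits, rating $k$ hypotheses takes

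$$O_\eta\big(\varepsilon^{-2}\ln N\,(1+k\log(N/\varepsilon)/S)\big)\tag{8}$$

examples. We keep a list of the $n$ best-rated hypotheses, which takes $o(S)$ bits, and output it at the end.

As in Floyd and Rivest (1975), we obtain a threshold from a pilot sample. Rate each hypothesis independently with probability $N^{-1/5}$, and let $\theta$ be the $n$-th best rating. If there are fewer than $n$ ratings, output any $n$ hypotheses. Except with probability $O(N^{-3})$, these ratings are accurate and the pilot includes $n$ of the best $\lceil N^{4/5}\rceil$ hypotheses. Then at most $N^{4/5}$ utilities exceed $\theta+\gamma$.

Now screen $H$ in consecutive groups of $\lfloor(1-\eta)S/\log(1/\varepsilon)\rfloor$ hypotheses. Use $t=\lceil(L+2)/(2(\varepsilon-3\gamma)^2)\rceil$ examples per group. After $s$ of them, keep each hypothesis's number of ones minus $s(\theta+2\gamma)$, frozen once its absolute value reaches $\varepsilon t$. Only the sign of a frozen value is kept. Given the clock, there are $O(L/\varepsilon)$ possible values, so $(1+o(1))\log(1/\varepsilon)$ bits suffice. Rate the hypotheses that end positive, unless they are already in the list.

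By Hoeffding's maximal inequality, a hypothesis with $f(h)>\theta+\varepsilon-\gamma$ fails the screen with probability at most $e^{-L-2}$. One with $f(h)\le\theta+\gamma$ passes with probability at most $e^{-\eta^2L}$. The expected number of ratings is thus $O(N^{4/5})+Ne^{-\eta^2L}=o(N/\ln^2N)$, which makes (8) negligible. Screening costs $1+O(\eta)+o(1)$ times the claimed amount.

Except with probability $\delta/e^2+O(N^{-3})\le\delta$, all ratings are accurate, and each of the true $n$ best whose utility exceeds $\theta+\varepsilon-\gamma$ passes the screen. Let $\theta'\ge\theta$ be the smallest rating in the final list. Listed hypotheses have utility at least $\theta'-\gamma$. An omitted member of the true $n$ best has utility at most $\max(\theta'+\gamma,\theta+\varepsilon-\gamma)\le\theta'-\gamma+\varepsilon$. Either the list is the true $n$ best, or a best omitted hypothesis is such a member. So the output is correct. Let $\eta\to0$. ∎

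## 7. Discussion and Related Results

Neither the hypothesis space nor the answer has to be held in memory. For the utilities in Table 2, $S$ bits are worth about $S/\log(1/\varepsilon)$ counters, and in the worst case no other summary of the data improves on this by more than a constant factor. Corollary 1 also retains early stopping on instances with a large gap.

The results have limits. The lower bound uses records with $N$ attributes, and structured hypothesis spaces over short records may be easier. Theorems 1 and 2 require a bounded utility. For a confidence bound that vanishes very slowly or irregularly, $\bar mL_*$ may exceed Scheffer and Wrobel's $M$ by more than a constant factor, and we claim optimality only for Table 2. The constants in Table 1 are not tuned, and we report no experiments. The leading constant remains open when the memory is smaller than the answer.
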